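# On the Optimal Settling Time for a Class of Stochastic Discrete Resource Allocation Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—In [1], an ordinal algorithm for separable, strictly convex resource allocation was shown to converge almost surely. The rate given there is asymptotic and does not say how long the system must run before it stays at the optimum. We determine this settling time up to absolute constants, in a minimax sense, using a different algorithm driven by the same estimates. Suppose that the optimum is unique, the marginal costs have a known bound, and estimates from a period of length $t$ have mean square error at most $\sigma^2/t$, with $\sigma$ known. Let $\gamma_1\le\gamma_2\le\cdots$ be the unknown gaps between the marginal costs and the critical price. Our algorithm converges almost surely and, with probability at least $1-\delta$, settles in time $O(\sigma^2[\gamma_1^{-2}\ln(1/\delta)+\sum_m m^{-1}\gamma_m^{-2}])$. If $\delta\le1/4$ and there are at least twice as many resources as users, then, for every gap sequence, no algorithm improves this order over all problems whose gaps are at least as large. When the optimum is unique, a parameter-free version needs only consistent estimates and converges almost surely at a nearly exponential rate.**

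***Index Terms*—Almost sure convergence, noisy binary search, resource allocation, settling time, stochastic optimization.**

## I. Introduction

Dai, Cassandras, and Panayiotou [1] proved almost sure convergence of the on-line allocation algorithm that they had introduced in [2]. Their Theorem 1 assumes strictly convex costs, consistent estimates with variance $O(1/t)$, a condition on tied comparisons, and observation periods of length $f(k)\ge k^{1+c}$. It bounds the error probability after $k$ periods by $O(\ln(k)/f(k))$, with a constant that depends on the problem in an unspecified way. For regenerative systems with light-tailed cycles they obtain an exponential bound. Here we ask how much time convergence requires, and which features of the problem determine it.

The problem is to divide $r$ resources among $N\ge2$ users, where $R=r-N\ge1$:

$$(\mathrm{RA})\qquad \min\Big\{\sum_{i=1}^N L_i(n_i):\ \sum_{i=1}^N n_i=r,\ n_i\in\{1,2,\dots\}\Big\}.$$

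We write an allocation as $\boldsymbol y$, with $y_i=n_i-1$. For $1\le m\le R$, the *unit* $(i,m)$ has cost $g_i(m)=L_i(m+1)-L_i(m)$, and $\boldsymbol y$ *holds* it if $m\le y_i$. We assume that each $g_i$ is strictly increasing, so an allocation is optimal exactly when it holds $R$ cheapest units.

Let $\lambda^-$ and $\lambda^+$ be the $R$th and $(R+1)$st smallest unit costs. The *critical price* is $\lambda^*=(\lambda^-+\lambda^+)/2$, and the *gap* of a unit is $|g_i(m)-\lambda^*|$. List the gaps as $\gamma_1\le\cdots\le\gamma_{NR}$ and let $\gamma$ be the smallest positive one. (If there is none, every allocation is optimal; we exclude this case.) The optimum is unique if and only if $\lambda^-<\lambda^+$, and then $\gamma=\gamma_1=\gamma_2=(\lambda^+-\lambda^-)/2$. Define

$$H=\sum_{m=1}^{NR}\frac1{m\max\{\gamma_m,\gamma\}^2}.\tag{1}$$

The *settling time* $\tau$ is the first time from which the system is always run at an optimal allocation. Allocations used for experiments count against it. Almost sure convergence means that $\tau<\infty$ a.s.

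Our main result is that, for a unique optimum and mean square error at most $\sigma^2/t$, the settling time at confidence $1-\delta$ has order

$$\sigma^2\big(H+\gamma^{-2}\ln(1/\delta)\big).\tag{2}$$

Theorem 1 attains (2) given $\sigma$ and a bound on the unit costs, with no knowledge of the gaps. Theorem 3 gives a matching minimax lower bound for every gap sequence when $r\ge2N$ and $\delta\le1/4$. The quantity $H$ is at most $\gamma^{-2}(1+2\ln r)$, and it does not grow with $r$ for uniformly convex costs. By contrast, the algorithm of [1] moves one resource per period. From its worst starting point it needs at least $R/2$ periods, and hence time $\Omega(R^{2+c})$ under the schedule above. Theorem 2 shows that, for a unique optimum, our algorithm also converges without any moment assumption.

These results concern a new algorithm, not the process of [1]. It compares estimates with trial prices, so it is not purely ordinal. It may move many resources at once and use short periods. As in [1], reallocation is free.

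Large moves were introduced for this problem by Gokbayrak and Cassandras [3] through a continuous surrogate. Fontaine, Mannor, and Perchet [4] use nested binary searches for a divisible resource with noisy gradients and bound the regret. With noisy function values, a different kind of feedback, Zhang, Zheng, and Lavaei [5] and Oki and Sakaue [6] treat wider classes of discrete convex problems at costs polynomial in the dimension. Closest to our bounds is noisy binary search in one list with a known threshold, whose complexity in terms of a single gap is known [7], [8]. We are not aware of an earlier bound of the form (2) for (RA).

Several of our tools are borrowed. These are the view of (RA) as selection from sorted lists [9], the backtracking walk on a search tree [10], its treatment of inconclusive answers [7], doubling search [11], successive elimination [12], medians of repeated estimates [13], and the change-of-measure inequality [14]. The new steps are to run all users' walks from one fixed stock of resources, at a cost logarithmic in the number of undecided units, and to prove that the costs of different accuracy levels must add.

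Section II describes the algorithm, establishes five of its properties, and proves Theorems 1 and 2. Section III proves the lower bound.

## II. Convergence of On-Line Price Search Algorithm

A *window* is a period during which the system is held at one feasible allocation $\boldsymbol y$. It yields estimates of $g_i(y_i)$ and $g_i(y_i+1)$ for every $i$, whenever these units exist. These are the quantities used in [1, eqs. (2)–(4)]. We use the following assumptions, where conditioning is on everything that precedes the window.

- *A1:* Each $g_i$ is strictly increasing.
- *A2:* An estimate from a window of length $t$ errs by more than $\epsilon$ with conditional probability at most $\pi(t,\epsilon)$, where $\pi$ is deterministic and $\pi(t,\epsilon)\to0$ as $t\to\infty$ for each $\epsilon>0$.
- *A2⁺:* For every $t>0$, each estimate from a window of length $t$ has conditional mean square error at most $\sigma^2/t$.

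In the Markov model of [1], the law of the estimates is determined by the allocation and the window length, so the ergodicity assumption made there implies A2. For bounded estimates, A2⁺ for large $t$ implies A2⁺ for all $t$, with a larger $\sigma$. Estimates may be biased, and those from one window may be arbitrarily dependent.

The algorithm keeps an *incumbent* allocation, initially arbitrary, and runs in stages. A stage has parameters $(T,\bar\sigma,B,\delta)$ and lasts $2T$ time units. It first runs *Test* for at most time $T$. If Test rejects the incumbent, the stage runs *Search* for at most time $T$, and the output becomes the incumbent. The remaining time is spent at the incumbent.

Both procedures pass through *levels* $j=0,1,\dots$, with tolerances $\epsilon_j=(B/8)(3/4)^j$. At a level with tolerance $\epsilon$, every window has length $f(\epsilon)$ and a task of size $S$ uses $q$ repetitions, where

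$$f(\epsilon)=\frac{2^{11}\bar\sigma^2}{\epsilon^2},\qquad q=\big\lceil12\big(\ln(8S)+\ell(\epsilon)\big)\big\rceil,\qquad \ell(\epsilon)=\ln\frac1\delta+\frac{\epsilon\sqrt T}{\bar\sigma}.\tag{3}$$

To *measure* a unit is to take the lower median of $q$ estimates of its cost from different windows.

**Test.** The system stays at the incumbent $\boldsymbol y$. Start with
$$U=\{(i,y_i):y_i\ge1\},\qquad V=\{(i,y_i+1):y_i<R\}.$$
At each level, measure the units of $U\cup V$, with $S=|U|+|V|$. Let $\tilde\alpha$ be the largest measurement in $U$ and $\tilde\beta$ the smallest in $V$. Reject if $\tilde\alpha-\tilde\beta>2\epsilon$, and accept if $\tilde\beta-\tilde\alpha>2\epsilon$. Otherwise, delete from $U$ the units measured below $\tilde\alpha-2\epsilon$, delete from $V$ those measured above $\tilde\beta+2\epsilon$, and continue.

**Search.** The state consists of a price $\lambda$, a vector $\boldsymbol a$, and a set $A$ of *active* users. Initially $\lambda=-B$, $\boldsymbol a=\boldsymbol0$, and all users are active. The units $(i,m)$ with $m\le a_i$ are *committed*, and $Q=R-\sum_i a_i$. Each level makes two calls to the subroutine *Demand* defined below.

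- S1) Call Demand$(\lambda+8\epsilon)$. If it returns a vector, increase $\lambda$ by $4\epsilon$.
- S2) With the updated price, call Demand$(\lambda-5\epsilon)$. If it returns $\boldsymbol v$, replace $\boldsymbol a$ by $\boldsymbol a+\boldsymbol v$. Then remove from $A$ each user whose next unit $(i,a_i+1)$ was measured above $\lambda+13\epsilon$ in step D3 of this call.

Search ends when $Q=0$, when $A$ is empty, or when its time expires. Using the state after the last completed level, it outputs $\boldsymbol a$ with one more unit for each of $Q$ active users. If $|A|<Q$, it outputs the old incumbent.

**Demand$(\mu)$.** Let $S=|A|+Q$. For $m\ge1$, *position* $m$ of user $i$ is the unit $(i,a_i+m)$, and $c_i(m)$ is its cost. We use the tree whose nodes are the intervals $[u,u+h)$, where $h$ is a power of two and $u$ is a nonnegative multiple of $h$. A node with $h>1$ is the parent of its two halves.

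- D1) Measure position 1 of each active user. Let $A'$ contain those whose measurement is at most $\mu$.
- D2) Every user in $A'$ starts at $[0,1)$ and walks for $q$ rounds. A round is *overloaded* if the right endpoints of the users' nodes sum to more than $8Q$. In such a round nothing is observed, and every user not at $[0,1)$ moves one edge toward it.

  In any other round, a user at $[u,u+h)$ obtains one estimate for each of the positions $u$, $u+h$, and (if $h>1$) $u+h/2$. A position is labeled *low* if its estimate is below $\mu-\epsilon$, *high* if it is above $\mu+\epsilon$, and *near* otherwise. Position 0 is labeled low, and positions above $Q$ high, without observation. The user applies the first rule that fits:
  1. If some position is near, vote for one such position and stay.
  2. If $u$ is high or $u+h$ is low, move to the parent.
  3. If $h=1$, vote for $u$ and stay.
  4. Move to the right half if $u+h/2$ is low, and to the left half otherwise.
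- D3) Let $v_i$ be the lower median of the votes of user $i$, or 0 if it has none. Fail if $\sum_i v_i>Q$. Otherwise, measure positions $v_i$ and $v_i+1$ of each active user, omitting position 0 and nonexistent units. Return $\boldsymbol v$ if all measurements at the positions $v_i$ are at most $\mu+3\epsilon$ and all those at $v_i+1$ are at least $\mu-3\epsilon$. Otherwise fail.

### A. Properties of the Search Process

Assume A1 throughout. An estimate or measurement is *accurate* if its error is at most the current tolerance. A level is *calibrated* if each of its estimates is inaccurate with conditional probability at most $p=2^{-11}$. By Chebyshev's inequality, all levels are calibrated under A2⁺ if $\bar\sigma\ge\sigma$.

A procedure that is cut off is an initial segment of the same procedure run without a time limit, and we analyze the latter. Let $\nu(x)$ be the number of units with gap at most $x$.

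**P1)** *A call to Demand can be carried out with at most $96q$ windows, all at feasible allocations.*

*Proof:* The call consists of at most $6q$ requests. Each asks for one estimate at a position $m_i\le Q+1$ for some of the users, with $\sum_i(m_i-1)\le8Q$.

Scan these users, starting a new group whenever the sum of $m_i-1$ in the current group would exceed $Q$. Two consecutive groups have total more than $Q$, so there are fewer than 16 groups. If a single group contains all $N$ users, split it in two. For each group, run a window in which its members receive $a_i+m_i-1$, the other users receive $a_i$, and the remainder is added to one user outside the group. This window supplies the group's estimates. ∎

**P2)** *If each of $q$ successive events has conditional probability at most $18p$ given the past, then at least $q/12$ of them occur with probability at most $e^{-q/12}$. In particular, this bounds the probability that a measurement at a calibrated level is inaccurate.*

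*Proof:* With $k=\lceil q/12\rceil$, the probability is at most $\binom qk(18p)^k\le(216ep)^k\le e^{-k}$. ∎

The next property is the central step. It shows that competition for resources slows the parallel walks by only a constant factor.

**P3)** *Suppose that the level is calibrated and all committed units cost less than $\lambda^+$. Outside an event of conditional probability at most $e^{-\ell(\epsilon)}/2$, all measurements in Demand$(\mu)$ are accurate and the following hold.*

*a) If $\boldsymbol v$ is returned, then $c_i(v_i)\le\mu+4\epsilon$ and $c_i(v_i+1)\ge\mu-4\epsilon$ at all positions measured in D3.*

*b) If $\mu+2\epsilon<\lambda^+$, then a vector is returned.*

*Proof:* Part a) follows from the accuracy of the measurements. For b), assume $\mu+2\epsilon<\lambda^+$ and condition on an accurate outcome of D1.

For $i\in A$, let $b_i^-$, $z_i$, and $b_i$ count the positions whose costs are, respectively, below $\mu-2\epsilon$, at most $\mu$, and at most $\mu+2\epsilon$. Call an integer *valid* for $i$ if it lies in $[b_i^-,b_i]$. At most $R$ units cost less than $\lambda^+$, and they include the committed units. Hence
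$$\sum_{i\in A}b_i\le Q.\tag{4}$$
Thus D3 returns $\boldsymbol v$ if its measurements are accurate and every $v_i$ is valid. For $i\in A\setminus A'$ we have $b_i^-=0$, so $v_i=0$ is valid. For $i\in A'$ we have $b_i\ge1$.

Consider a round that is not overloaded and in which the estimates of user $i$ are accurate. Low positions are at most $z_i$, high positions exceed $z_i$, and near positions are valid. Every queried position above $b_i$ is labeled high. By (4), the labels assigned without observation obey these statements too. Therefore the user either casts a valid vote and stays, or moves one edge toward the leaf $[z_i,z_i+1)$.

We now bound the number of overloaded rounds. For $i\in A'$, let $W_i$ be the least power of two exceeding $b_i$, so that $\sum_iW_i\le2Q$. Let $\rho_i$ be the distance from the user's node to the subtree of nodes contained in $[0,W_i)$, and put
$$\Psi=\sum_{i\in A'}W_i2^{\rho_i}.$$
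A node at distance $\rho_i$ is contained in $[0,W_i2^{\rho_i})$. Hence overload implies $\Psi>8Q$.

If the round is overloaded, or if the estimates of user $i$ are accurate, then $\rho_i$ becomes $\max\{\rho_i-1,0\}$. Indeed, both $[0,1)$ and the target leaf lie in the subtree. At a node outside it, every queried position is 0 or at least $W_i$, so the user cannot stay. In all cases $\rho_i$ increases by at most one. If $E$ is the set of users with an inaccurate estimate in the round, the next value of $\Psi$ therefore satisfies
$$\Psi'\le\tfrac12\Psi+Q+\tfrac32\sum_{i\in E}W_i2^{\rho_i}.\tag{5}$$

Call the round *bad* if the sum in (5) exceeds $\Psi/6$. Each user belongs to $E$ with conditional probability at most $3p$. By Markov's inequality, a round is bad with conditional probability at most $18p$, whatever the dependence among users.

Let $Z=\max\{\Psi/(4Q),1\}$, which initially equals 1. A bad round at most doubles $Z$. In any other round $\Psi'\le\frac34\Psi+Q$, so $Z$ does not increase. In an overloaded round, $E$ is empty and $Z>2$, so (5) gives $Z'\le\frac58Z$. Since $Z\ge1$ always and $2(5/8)^2<1$, the number of overloaded rounds is at most twice the number of bad rounds.

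By P2), except with probability $(|A|+1)e^{-q/12}$, there are fewer than $q/12$ bad rounds and each user belongs to $E$ in fewer than $q/12$ rounds. Call a round *spoiled* for $i$ if it is overloaded or $i\in E$. Then fewer than $q/4$ rounds are spoiled for $i$.

The initial distance to the target leaf is at most $2\log_2(2Q)\le q/4$, and a spoiled round increases it by at most one. So fewer than $q/2$ unspoiled rounds are moves, and more than $q/4$ produce valid votes. Invalid votes occur only in spoiled rounds. The valid votes are thus a strict majority, and they lie in an interval, so $v_i$ is valid.

Finally, the call makes at most $3|A|$ measurements. The total exceptional probability is at most $(4|A|+1)e^{-q/12}\le e^{-\ell(\epsilon)}/2$. ∎

**P4)** *Suppose that all unit costs lie in $[-B,B]$ and that all calls so far have satisfied the conclusions of P3). Then all committed units cost less than $\lambda^+$, and after a level of Search with tolerance $\epsilon$:*

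*a) if $Q=0$, the output is optimal;*

*b) if $Q\ge1$, then $Q$ and $|A|$ lie between 1 and $\nu(25\epsilon)$;*

*c) if $\epsilon<\gamma/25$, the output is optimal, and $Q=0$ if the optimum is unique.*

*Proof:* We show that the following hold at the start of each level:

i) $\lambda\le\lambda^+\le\lambda+16\epsilon$;

ii) committed units cost less than $\lambda^+$;

iii) uncommitted units of inactive users cost more than $\lambda^+$.

They hold initially. Suppose that S1 returns $\boldsymbol v$. At least $R+1$ units cost at most $\lambda^+$, so $\boldsymbol a+\boldsymbol v$ fails to hold one of them. By iii), it belongs to an active user. By P3a), $\lambda^+$ is then at least the old price plus $4\epsilon$. If S1 fails, P3b) gives $\lambda^+\le\lambda+10\epsilon$. In either case the updated price satisfies $\lambda\le\lambda^+\le\lambda+12\epsilon$, which is i) for the next tolerance.

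By P3b), S2 returns a vector. The newly committed units cost at most $\lambda-\epsilon$, which proves ii) and hence a). A removed user's next unit costs more than $\lambda+12\epsilon\ge\lambda^+$, which proves iii).

Now let $Q\ge1$. By P3a) and iii), every uncommitted unit costs at least $\lambda^+-21\epsilon$. At least $Q$ uncommitted units cost at most $\lambda^-$. Hence $A$ is nonempty, $\lambda^+-\lambda^-\le21\epsilon$, and these $Q$ units have gaps at most $21\epsilon$. The next unit of each remaining active user costs between $\lambda^+-21\epsilon$ and $\lambda^++14\epsilon$, so its gap is at most $25\epsilon$. This proves b).

Let $\epsilon<\gamma/25$. If the optimum is unique, then $\lambda^+-\lambda^-=2\gamma>21\epsilon$, forcing $Q=0$. Otherwise $\lambda^+=\lambda^*$. The committed units are then exactly those costing less than $\lambda^*$, and the active users are exactly those whose next unit costs $\lambda^*$. By A1, a user has at most one unit of that cost. So $|A|\ge Q$, and the output is optimal. ∎

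**P5)** *Suppose that all measurements of Test so far have been accurate. Then any decision it makes is correct. If it continues after a level with tolerance $\epsilon$, then $|U|+|V|\le\nu(8\epsilon)$. It cannot continue after a level with $\epsilon<\gamma/4$ unless the incumbent is one of several optimal allocations.*

*Proof:* Let $\alpha$ be the largest cost of a unit held by the incumbent, and $\beta$ the smallest cost of a unit not held. The incumbent is optimal exactly when $\alpha\le\beta$, in which case $\alpha=\lambda^-$ and $\beta=\lambda^+$. If $\beta<\alpha$, at most $R-1$ units cost less than $\beta$ and at least $R+1$ cost at most $\alpha$. Thus $\lambda^*$ lies between $\alpha$ and $\beta$ in every case. In particular, $|\alpha-\beta|\ge\gamma$ unless $\alpha=\beta$, and equality of $\alpha$ and $\beta$ occurs only at a nonunique optimum.

Units attaining $\alpha$ and $\beta$ belong initially to $U$ and $V$, and accurate measurements never delete them. Hence $|\tilde\alpha-\alpha|\le\epsilon$ and $|\tilde\beta-\beta|\le\epsilon$, so decisions are correct. If Test continues, then $|\alpha-\beta|\le4\epsilon$ and each surviving unit costs within $4\epsilon$ of $\alpha$ or $\beta$. The remaining claims follow. ∎

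### B. Main Convergence Result

Say that a stage *succeeds* if it ends with an optimal incumbent and, in case it began with one, never leaves that allocation. Let $J$ be the first index with $\epsilon_J<\gamma/25$. If unit costs lie in $[-B,B]$, then $\gamma\le2B$, so $J\ge1$ and $\epsilon_J\ge0.03\gamma$.

*Lemma 2.1:* There is an absolute constant $C_1$ with the following property. Assume A1, let all unit costs lie in $[-B,B]$, let $0<\delta<1$, and suppose that
$$T\ge C_1\bar\sigma^2\big(H+\gamma^{-2}\ln(1/\delta)\big).\tag{6}$$

a) If the optimum is unique and levels $0,\dots,J$ are calibrated, the stage fails with conditional probability at most $4\delta\exp(-0.03\gamma\sqrt T/\bar\sigma)\le\delta$.

b) If all levels are calibrated, the stage fails with conditional probability at most $\delta$, whether or not the optimum is unique.

*Proof:* Call a level *correct* if its measurements are accurate and its calls, if any, satisfy the conclusions of P3). By P2)–P4), a calibrated level that follows correct levels is incorrect with conditional probability at most $e^{-\ell(\epsilon)}$.

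Suppose that the levels up to $J$ are correct. By P4) and P5), the task size at level $j$ is at most $2\nu(34\epsilon_j)$. This also holds at level 0, where $\nu(34\epsilon_0)=NR$. By P1) and (3), either procedure spends time at most
$$C\bar\sigma^2\sum_{j\le J}\epsilon_j^{-2}\Big(1+\ln\nu(34\epsilon_j)+\ln\frac1\delta+\frac{\epsilon_j\sqrt T}{\bar\sigma}\Big)\tag{7}$$
on these levels. Here and below, $C$ denotes an absolute constant whose value may change.

Since $\ln\nu(x)\le\sum_{m:\gamma_m\le x}1/m$, summing geometric series gives
$$\sum_{j\le J}\frac{\ln\nu(34\epsilon_j)}{\epsilon_j^2}\le\sum_m\frac1m\sum_{j\le J:\ 34\epsilon_j\ge\gamma_m}\frac1{\epsilon_j^2}\le CH.$$
As $H\ge\gamma^{-2}$, expression (7) is at most $C[\bar\sigma^2H+\bar\sigma^2\gamma^{-2}\ln(1/\delta)+\bar\sigma\sqrt T/\gamma]$. By (6), this is less than $T$ if $C_1$ is large enough.

If the optimum is unique, P4) and P5) show that both procedures finish by level $J$ and the stage succeeds. For $x\ge3$,
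$$\sum_{i\ge0}e^{-x(4/3)^i}\le\sum_{i\ge0}e^{-x(1+i/3)}\le2e^{-x}.\tag{8}$$
Apply this to each procedure with $x=\epsilon_J\sqrt T/\bar\sigma$, which is at least 3 for large $C_1$. This proves a).

For b), let $J'$ be the last index with $f(\epsilon_{J'})\le T$. For large $C_1$ we have $J'\ge J$, and no later level can complete a window. Suppose that all levels up to $J'$ are correct. Test then never rejects an optimal incumbent, and rejects any other by level $J$. In the latter case, Search either stops with $Q=0$ or completes level $J$, so its output is optimal by P4). Apply (8) with $x=\epsilon_{J'}\sqrt T/\bar\sigma\ge2^{11/2}$. ∎

*Theorem 1:* Suppose that A1 and A2⁺ hold, the optimum is unique, and all unit costs lie in $[-B,B]$. Fix $\delta\in(0,1)$ and run stage $k=1,2,\dots$ with parameters $(2^k\sigma^2/B^2,\sigma,B,\delta)$. Then the allocation converges almost surely to the optimum. Moreover, for an absolute constant $C_0$,
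$$P[\tau>t]\le\delta\exp\Big(-\frac{\gamma\sqrt t}{200\sigma}\Big)\quad\text{for all } t\ge C_0\sigma^2\Big(\sum_{m=1}^{NR}\frac1{m\gamma_m^2}+\frac{\ln(1/\delta)}{\gamma^2}\Big).\tag{9}$$

*Proof:* Write $T_k=2^k\sigma^2/B^2$. Stage $k$ ends before time $4T_k$. If it and all later stages succeed, then $\tau\le4T_k$.

Given $t$ as in (9), take the largest $k$ with $4T_k\le t$. It exists for $C_0\ge32$, since $T_1\le8\sigma^2/\gamma^2$, and it satisfies $T_k>t/8$. For large $C_0$, condition (6) holds from stage $k$ onward and $x=0.03\gamma\sqrt{T_k}/\sigma\ge5$. Lemma 2.1a) and (8) give
$$P[\tau>t]\le4\delta\sum_{i\ge0}e^{-x2^{i/2}}\le8\delta e^{-x}\le\delta e^{-x/2}.$$
This implies (9). Letting $t\to\infty$ shows that $\tau<\infty$ a.s. ∎

Taking $\delta=1/2$ and integrating (9) gives $E[\tau]\le C\sigma^2H$. Three bounds on $H$ illustrate the dependence on problem size.

- Always $H\le\gamma^{-2}(1+2\ln r)$.
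- If $g_i(m+1)-g_i(m)\ge\kappa>0$ throughout, then $\nu(x)\le N(1+2x/\kappa)$. Hence $\gamma_m\ge\kappa m/(4N)$ for $m>2N$, and $H\le\gamma^{-2}(1+\ln(2N))+2\kappa^{-2}$, independently of $r$.
- If $\gamma_m\ge\gamma(m/2)^a$ for a fixed $a>0$, then $H=O(\gamma^{-2})$, independently of both $N$ and $r$.

For convergence alone, neither $\sigma$ nor $B$ needs to be known.

*Theorem 2:* Assume A1. Assume also that either i) A2 holds and the optimum is unique, or ii) A2⁺ holds for some unknown $\sigma$. Run stage $k$ with parameters $(2^k,k^2,k,\delta_k)$, where $\delta_k=\exp(-2^k/k^5)$. Then the allocation converges almost surely to an optimal one. For all sufficiently large $t$,
$$P[\tau>t]\le2\exp\Big(-\frac{t}{8(\log_2t)^5}\Big).\tag{10}$$

*Proof:* For large $k$, the unit costs lie in $[-k,k]$. Condition (6) also holds, because $k^4H+2^k/(k\gamma^2)=o(2^k)$.

Every window of stage $k$ has length at least $2^{17}k^2$, and levels up to $J$ have tolerance at least $0.03\gamma$. In case i), these levels are therefore calibrated for large $k$. In case ii), all levels are calibrated once $k^2\ge\sigma$. By Lemma 2.1, stage $k$ fails with probability at most $\delta_k$ for large $k$. These probabilities are summable, so almost surely the incumbent is eventually fixed, optimal, and never left.

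Choose the largest $k$ with $4\cdot2^k\le t$. For large $t$ we get $P[\tau>t]\le\sum_{l\ge k}\delta_l\le2\delta_k$, which gives (10). ∎

For a unique optimum, Theorem 2 dispenses with the variance condition and the tie condition of [1, Theorem 1]. Its rate is nearly exponential in the total elapsed time $t$, whereas the bound $\ln(k)/f(k)$ is never smaller than order $1/t$. With several optima, case ii) replaces the tie condition by a bound on the bias, implicit in A2⁺, that [1] does not require.

## III. Lower Bound for Gaussian Observations

Suppose now that each estimate from a window of length $t$ is the true unit cost plus an independent $\mathcal N(0,\sigma^2/t)$ error. Thus A2⁺ holds. An algorithm may choose the allocation and length of each window using all earlier estimates and its own randomness. We require only that it use finitely many windows in any bounded time interval.

Call one estimate a *look*, whose duration is that of its window. Looks in one window are independent and may be revealed in sequence. We use a standard inequality (cf. [14]), where $\mathrm{kl}$ denotes binary relative entropy.

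*Lemma 3.1:* Consider one algorithm under two cost arrays, with laws $P$ and $P'$, observed until a stopping time. Charge $tx^2/(2\sigma^2)$ for a look of duration $t$ whose mean differs by $x$ between the arrays. If the total charge never exceeds $D$, then $\mathrm{kl}(P[E],P'[E])\le D$ for every event $E$ determined by the stopped record.

*Proof:* The charge is the conditional relative entropy of the look. The chain rule bounds the relative entropy of the first $n$ looks of the stopped record by $D$. Let $n\to\infty$ and apply the data processing inequality. ∎

Fix a sequence $0<d_1=d_2\le d_3\le\cdots\le d_{NR}$. The gaps of every problem with a unique optimum have this form. For $B\ge10d_{NR}$, let $\mathcal C(d,B)$ be the class of problems that satisfy A1, have unit costs in $[-B,B]$, and have $\gamma_m\ge d_m$ for all $m$.

*Theorem 3:* Let $r\ge2N$ and $0<\delta\le1/4$. Suppose that, for every problem in $\mathcal C(d,B)$, the allocation used by an algorithm at time $T$ is optimal with probability at least $1-\delta$. Then, even if the algorithm knows $d$, $B$, and $\sigma$,
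$$T\ge c_0\sigma^2\Big(\sum_{m=1}^{NR}\frac1{md_m^2}+\frac{\ln(1/\delta)}{d_1^2}\Big)\tag{11}$$
for an absolute constant $c_0>0$.

*Proof:* Put $e_j=2^jd_1$, and let $G\ge0$ be the least index with $e_G\ge d_{NR}$. Given a nondecreasing function $\psi$ on $\{1,\dots,R\}$ with $2d_1\le|\psi|\le2e_G$, define
$$g_1(m)=\psi(m)+\frac{md_1}R,\qquad g_2(m)=-g_1(R+1-m),\qquad g_i(m)=4e_G+\frac{md_1}R\quad(i\ge3).$$
These costs satisfy A1 and lie in $[-B,B]$. By symmetry $\lambda^*=0$, and the optimal $y_1$ is the number of negative values of $\psi$.

Each *site* $m\in\{1,\dots,R\}$ corresponds to two units, $(1,m)$ and $(2,R+1-m)$, both with gap at least $|\psi(m)|/2$. All other units have gap at least $d_{NR}$. The *exposure* of a set of sites is the total duration of looks at their units, in windows completed by time $T$. The total exposure is at most $4T$.

First take $\psi(1)=\pm2d_1$ and $\psi(m)=2e_G$ for $m\ge2$. Both problems belong to $\mathcal C(d,B)$, and their optima differ. Site 1 has exposure at most $2T$, so Lemma 3.1 gives
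$$16d_1^2T/\sigma^2\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac13\ln(1/\delta).\tag{12}$$

To obtain the sum in (11), we use a random problem with nested scales. For $0\le j\le G$, let
$$M_j=\#\{m\le R:d_m\le e_j\}\ge2,$$
and let $l_j$ be the largest power of two not exceeding $M_j/2$. Put $l_{-1}=1$ and $K_j=l_j/l_{j-1}$. Starting with $I_G=\{1,\dots,l_G\}$, divide $I_j$ into $K_j$ equal consecutive blocks and choose one uniformly as $I_{j-1}$. This ends with a single site, $I_{-1}=\{z\}$.

Let $\psi(m)$ be negative exactly when $m\le z$. Let its absolute value be $2e_0$ on $I_0$, $2e_j$ on $I_j\setminus I_{j-1}$ for $j\ge1$, and $2e_G$ outside $I_G$. Then $\psi$ is nondecreasing. List the units starting with those of $I_0$, then those of $I_1\setminus I_0$, and so on. A unit listed at step $j$ has gap at least $e_j$ and rank at most $2l_j\le M_j$. Every resulting problem therefore belongs to $\mathcal C(d,B)$.

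Let $X_j$ be the exposure of $I_j\setminus I_{j-1}$. We claim that, averaging also over the problem,
$$E[X_j]\ge\frac\theta8,\qquad\text{where }\theta=\frac{\sigma^2\ln K_j}{8e_j^2},\quad\text{whenever }K_j\ge16.\tag{13}$$

Condition on $I_j,\dots,I_G$, which determines $\psi$ outside $I_j$. We form a guess of $I_{j-1}$ as follows.

- If some look would take the exposure of $I_j$ above $\theta$, stop before seeing its result. Count just enough of its duration to make the exposure equal to $\theta$, and guess a block with the largest counted exposure.
- If there is no such look, guess the block containing the value of $y_1$ at time $T$, or any block if none contains it.

The guess is correct whenever $X_j<\theta/2$ and the allocation at time $T$ is optimal. By Markov's inequality, its probability $w$ of being correct satisfies
$$w\ge1-\delta-2E[X_j]/\theta.$$

Compare each problem with the reference array obtained by setting $\psi=0$ on $I_j$. This array does not depend on the choices inside $I_j$, so under it the guess is correct with average probability $1/K_j$. The charge in Lemma 3.1 is at most $\theta(2e_j)^2/(2\sigma^2)=\frac14\ln K_j$. Convexity of $\mathrm{kl}$ now gives
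$$w\ln K_j-\ln2\le\mathrm{kl}(w,1/K_j)\le\tfrac14\ln K_j.$$
Thus $w\le1/2$, and (13) follows.

The sets $I_j\setminus I_{j-1}$ are disjoint, so the bounds (13) add:
$$4T\ge\frac{\sigma^2}{64}\sum_{j:K_j\ge16}\frac{\ln K_j}{e_j^2}.\tag{14}$$
The indices with $K_j<16$ would contribute at most $4d_1^{-2}$ to this sum. By (12) and (14), both $d_1^{-2}$ and $\sum_{j=0}^G e_j^{-2}\ln K_j$ are therefore at most $CT/\sigma^2$.

Each $d_m$ lies in $[e_j/2,e_j]$ for some $0\le j\le G$. Also, $M_j<4l_j$ and $\ln l_j=\sum_{i=0}^j\ln K_i$. Hence
$$\sum_{m=1}^R\frac1{md_m^2}\le4\sum_{j=0}^G\frac{1+\ln M_j}{e_j^2}\le C\Big(\frac1{d_1^2}+\sum_{j=0}^G\frac{\ln K_j}{e_j^2}\Big)\le\frac{CT}{\sigma^2}.$$
Finally, $N\le R$ implies
$$\sum_{m=R+1}^{NR}\frac1{md_m^2}\le\frac{\ln R}{d_R^2}\le\sum_{m=1}^R\frac1{md_m^2}.$$
Together with (12), these inequalities prove (11). ∎

An algorithm that has settled by time $T$ is using the optimum at time $T$. Theorems 1 and 3 thus show that, for $r\ge2N$ and $\delta\le1/4$, the minimax settling time over $\mathcal C(d,B)$ has the order given in (11). One algorithm, which does not depend on $d$, attains this order for all these classes. The optimality is over each class, and a particular problem in it may be easier.

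## References

[1] L. Dai, C. G. Cassandras, and C. G. Panayiotou, "On the convergence rate of ordinal optimization for a class of stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 45, no. 3, pp. 588–591, 2000.

[2] C. G. Cassandras, L. Dai, and C. G. Panayiotou, "Ordinal optimization for a class of deterministic and stochastic discrete resource allocation problems," *IEEE Trans. Automat. Contr.*, vol. 43, no. 7, pp. 881–900, 1998.

[3] K. Gokbayrak and C. G. Cassandras, "Online surrogate problem methodology for stochastic discrete resource allocation problem," *J. Optim. Theory Appl.*, vol. 108, pp. 349–376, 2001.

[4] X. Fontaine, S. Mannor, and V. Perchet, "An adaptive stochastic optimization algorithm for resource allocation," in *Proc. Algorithmic Learning Theory*, 2020.

[5] H. Zhang, Z. Zheng, and J. Lavaei, "Stochastic localization methods for convex discrete optimization via simulation," arXiv:2012.02427.

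[6] T. Oki and S. Sakaue, "No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting," arXiv:2405.12439.

[7] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2007.

[8] L. Gretta and E. Price, "Sharp noisy binary search with monotonic probabilities," in *Proc. ICALP*, 2024.

[9] G. N. Frederickson and D. B. Johnson, "The complexity of selection and ranking in X+Y and matrices with sorted columns," *J. Comput. Syst. Sci.*, vol. 24, pp. 197–208, 1982.

[10] U. Feige, P. Raghavan, D. Peleg, and E. Upfal, "Computing with noisy information," *SIAM J. Comput.*, vol. 23, pp. 1001–1018, 1994.

[11] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Inform. Process. Lett.*, vol. 5, pp. 82–87, 1976.

[12] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *J. Mach. Learn. Res.*, vol. 7, pp. 1079–1105, 2006.

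[13] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley, 1983.

[14] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *J. Mach. Learn. Res.*, vol. 17, pp. 1–42, 2016.
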